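# Bounded Input Estimates with Near-Minimax Filtered Accuracy: Theory for Arbitrary Sensor Networks and Application to Vehicle Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding-mode distributed observers estimate an unknown input by a bounded signal that becomes accurate after low-pass filtering. We study whether both properties can survive noise, sampling and delays. Let the input be confined to an intersection of $M$ centered ellipsoidal constraints, such as a box, and let a node receive data with period $h$. For any known plant, sensors and communication protocol, and any margin $\eta\in(0,1]$, we construct a causal input estimate that exceeds the input bound by at most the factor $1+\eta$. Its ultimate worst-case error is within a factor $O_r\big(L^{2r+1}((L+\ln M)/\eta^2)^r\big)$ of the best unconstrained estimate from the same data, where $L=\lceil\log_2(T/h)\rceil$. This holds simultaneously in every direction and after every cascade of at most $r$ first-order lags with time constants at most $T$. The observer optimizes over input histories at each sample, and we claim no complexity bound. For boxes, with $\eta\le1/5$ and $M$, $T/h$ large enough, the factor $(\ln M/\eta^2)^r$ is necessary for some linear plants. An application gives near-optimal saturated control of vehicle formations that start in formation and share their sensor data.

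## I. Introduction

Distributed unknown input observers (DUIOs) allow each node of a sensor network to estimate a plant whose inputs it knows only in part [1]–[5]. From the viewpoint of node $i$, the plant and sensors are

$$\dot x=Ax+B_iu_i+\bar B_i\bar u_i,\qquad y_j=C_jx+w_j,\quad j=1,\dots,N,\tag{1}$$

where $u_i$ is known, $\bar u_i$ is unknown and $w_j$ is noise.

For bounded $\bar u_i$ and $w_j=0$, Zhao, Yang, Parisini and Chen [1] replaced the local rank condition of earlier designs by a joint geometric condition. Their observer contains a sign term, which also serves as an estimate of $\bar u_i$ and is fed forward in a platoon controller. This signal has two useful properties. Its amplitude is set by the input bound and local data, and it reproduces the input after low-pass filtering [4, Remark 4]. Noise and discrete time are left open in [1].

We ask how accurate such a signal can be when the data are imperfect and its amplitude may only slightly exceed that of the true input. At any instant, an admissible input history that explains the data is within a factor two of optimal for every linear functional [6]. However, this history changes with each new sample, and a signal already sent to an actuator cannot be revised. Revisions must be paid for with future amplitude, almost all of which the true input may require.

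Earlier work treats particular structures. Equivalent output injection [7] and dynamic regularization [8] give bounded online input estimates under assumptions on the plant. Optimal differentiators are known for scalar signals [9]. Distributed differentiation under noise and sampling is analyzed in [10], with a switching gain that scales with the number of agents. The closest quantitative results concern gradient clock synchronization [11]–[13], which amounts to scalar single integrators with noisy differences measured along a graph. There, bounded corrections cost a factor logarithmic in the diameter. Those arguments use the ordering of scalar clocks, which general sensor matrices and coupled input constraints do not provide.

The contributions are as follows.

- For inputs confined to an intersection of centered ellipsoidal constraints, Theorem 1 gives one estimate with amplitude margin $\eta$ that is near-minimax in all directions and after all lag filters of bounded order and time constant. It needs no rank, detectability, minimum-phase or linearity assumption. The loss is independent of the plant order, the number of sensors and the graph.
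- Theorem 2 shows that, for large boxes and small margins, the dependence on the margin and the number of inputs is optimal up to powers of $\log(T/h)$. It also shows that some dependence on $T/h$ is necessary, and that linear observers can be exponentially worse.
- Corollary 1 applies to vehicles that start in formation and share arbitrary linear sensor data. Actuators slightly stronger than the disturbances come within a polylogarithmic factor of unlimited ones.

The construction borrows three ideas: dyadic reproducing formulas [14], noise shaping [15], and Blackwell's approachability argument with an exponential potential [16], [17].

Section II states the problem. Section III builds a filter bank, which Section IV uses to design the observer. Section V proves the lower bounds, Section VI treats vehicle formations, and Section VII concludes.

## II. Preliminaries and Problem Statement

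### A. Notation

For a transfer function $H$, we write $Hf$ for its zero-state response to $f$, and $H(a)$ for its value at $s=a$. If $H$ is scalar, stable and proper, its *peak gain* $\|H\|_{\rm p}$ is the total variation of its impulse response. The peak gain is submultiplicative and unchanged by $s\mapsto\theta s$ for $\theta>0$. It bounds the amplification of the peak of a vector signal in any norm. In particular,

$$\left\|\frac1{1+s}\right\|_{\rm p}=1,\qquad \left\|\frac s{1+s}\right\|_{\rm p}=2.$$

An integer $r\ge1$ is fixed throughout. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $r$. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector.

### B. Inputs and Information

Fix a node and denote its unknown input by $d(t)\in\mathbb R^m$, $t\ge0$.

**Assumption 1.** The admissible inputs are the measurable signals with $\|d(t)\|\le1$ for all $t$, where

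$$\|v\|=\max_{1\le j\le M}\|F_jv\|_2$$

and the known matrices $F_j$ have trivial common kernel.

The dual norm is $\|\cdot\|_*$. After scaling, the input bound of [1] is the box $\|d\|_\infty\le1$, with $M=m$. One friction circle per vehicle is another example.

**Assumption 2.** At each instant $t_n=nh$ the node receives a packet $Y_n$. It is a known function of $d|_{[0,t_n)}$ and of a parameter $\omega$, which ranges over a known set independently of $d$.

A *scenario* is a pair $(d,\omega)$. For (1), take $d=\bar u_i$ and let $\omega$ collect the initial state, $u_i$, the noises, and the delays and losses of messages. The packet contains the node's own data and whatever the communication protocol has delivered. Assumption 2 also allows nonlinear and time-varying plants.

### C. Problem Statement

Fix $T\ge2h$ and put $L=\lceil\log_2(T/h)\rceil$. Let $\mathcal F$ consist of the filters

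$$g(s)=\prod_{l=1}^r\frac1{1+\tau_ls},\qquad 0\le\tau_l\le T,\qquad g\ne1.$$

For $g\in\mathcal F$ and $c\in\mathbb R^m$, define

$$\mathcal E_t(g,c)=\tfrac12\sup\big|c^\top(gd-gd')(t)\big|,\qquad \mathcal E(g,c)=\limsup_{t\to\infty}\mathcal E_t(g,c).\tag{2}$$

The supremum is over pairs of scenarios that produce the same packets up to time $t$. The number $\mathcal E_t(g,c)$ is the minimax error for estimating the single quantity $c^\top(gd)(t)$. Indeed, the midpoint of the values compatible with the data attains it, and no estimator can distinguish the two scenarios in (2). Also $\mathcal E_t(g,c)\le\|c\|_*$.

An *observer* chooses $\hat d$ on $[t_n,t_{n+1})$ from $Y_0,\dots,Y_n$. It is an *$(\eta,K)$-observer* if

$$\|\hat d(t)\|\le1+\eta\tag{3}$$

in every scenario and at every time, and

$$\limsup_{t\to\infty}\ \sup_{(d,\omega)}\big|c^\top(gd-g\hat d)(t)\big|\le K\,\mathcal E(g,c)\tag{4}$$

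for all $g\in\mathcal F$ and $c\in\mathbb R^m$. The objective is to make $K$ small at each node. The benchmark in (4) may use a different estimator for every pair $(g,c)$ and has no amplitude constraint.

**Lemma 1.** For all $g\in\mathcal F$ and $c$, one has $\mathcal E(g,c)\ge r^{-r}g(1/h)\|c\|_*$.

*Proof.* The input on $[t_n,t_{n+1})$ does not affect $Y_0,\dots,Y_n$. Comparing opposite constant inputs on this interval gives $\mathcal E(g,c)\ge G(h)\|c\|_*$, where $G$ is the step response of $g$. This is the distribution function of a sum of independent exponential variables with means $\tau_l$. Since $1-e^{-z}\ge z/(1+z)$,

$$G(h)\ge\prod_{\tau_l>0}\big(1-e^{-h/(r\tau_l)}\big)\ge\prod_l\frac1{1+r\tau_l/h}\ge r^{-r}g(1/h).\qquad\blacksquare$$

## III. A Multiscale Input Decomposition

Let $S\ge1$ be a design parameter. Put $T_k=2^kh$ and $\theta_k=ST_k$ for $0\le k\le L$, so that $T_L\ge T$. The filter

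$$\phi(s)=\frac1{(1+s)^{2r}}\sum_{j=0}^r\binom{2r}js^j$$

has relative degree $r$, and $1-\phi$ has a zero of order $r+1$ at the origin. Set $\phi_0=1$ and $\phi_k(s)=\phi(T_ks)$ for $k\ge1$. For $0\le k<L$, define

$$\Delta_k=\phi_k-\phi_{k+1},\qquad H_k=\left(\frac{\theta_ks}{1+\theta_ks}\right)^r,\qquad R_k=\frac{\Delta_k}{H_k}.$$

Finally, let $R_L=\phi_L$ and $H_L=1$. Telescoping gives

$$\sum_{k=0}^LH_kR_k=1.\tag{5}$$

The filter $R_k$ extracts the band at time scale $T_k$. The high-pass filter $H_k$ acts on a time scale $S$ times longer, so it hardly changes that band.

**Lemma 2.** There is $\alpha\ge1$, depending only on $r$, such that for $0\le k<L$

$$\|R_k\|_{\rm p}\le\alpha,\qquad \left\|\frac{R_k}{T_ks}\right\|_{\rm p}\le\alpha,\qquad \|R_k-\Delta_k\|_{\rm p}\le\frac\alpha S.\tag{6}$$

Moreover, every $g\in\mathcal F$ satisfies

$$\|gH_k\|_{\rm p}\lesssim g(1/\theta_k)\quad(0\le k<L),\qquad \|R_k/g\|_{\rm p}\lesssim\frac1{g(1/T_k)}\quad(1\le k\le L).\tag{7}$$

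*Proof.* For $k<L$,

$$R_k=\sum_{j=0}^r\binom rjS^{-j}\frac{\Delta_k}{(T_ks)^j}.$$

Up to time scaling, $\Delta_k$ is either $1-\phi(2s)$ or $\phi(s)-\phi(2s)$. Both vanish to order $r+1$ at zero. Hence the functions $\Delta_k/(T_ks)^j$ with $j\le r+1$ are time scalings of finitely many fixed stable proper functions. This proves (6). Since $\phi$ has relative degree $r$, the same reasoning gives $\|(1+T_ks)^rR_k\|_{\rm p}\lesssim1$ for $1\le k\le L$.

To obtain (7), apply the following bounds to each factor of $g$:

$$\left\|\frac{\theta s}{(1+\tau s)(1+\theta s)}\right\|_{\rm p}\le2\min\left\{1,\frac\theta\tau\right\}\le\frac4{1+\tau/\theta},\qquad \left\|\frac{1+\tau s}{1+T_ks}\right\|_{\rm p}\le2\left(1+\frac\tau{T_k}\right).\qquad\blacksquare$$

## IV. Unknown Input Observer at Each Node

Let $\mathcal C_n$ be the set of admissible inputs on $[0,t_{n+1})$ that reproduce $Y_0,\dots,Y_n$ for some value of $\omega$. It contains the true input. At time $t_n$ the observer selects a history $f_n\in\mathcal C_n$ and sets

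$$a_k(t)=(R_kf_n)(t),\qquad t\in[t_n,t_{n+1}),\quad 0\le k\le L.$$

Here $R_k$ is run from time zero on the whole history $f_n$. The input estimate is

$$\hat d=\sum_{k=0}^LH_ka_k.\tag{8}$$

Any choice of histories will make (8) accurate. We use the freedom of choice to control the amplitude. For $k<L$ the observer keeps the averages

$$\theta_k\dot\sigma_k=a_k-\sigma_k,\qquad\sigma_k(0)=0.$$

Define

$$\Phi(\sigma)=\sum_{j=1}^M\exp\big(\lambda\|F_j\sigma\|_2^2\big),\qquad\lambda=\frac S{80\alpha^2},$$

and the linear functional

$$\mathcal J_n(f)=\sum_{k<L}\nabla\Phi(\sigma_k(t_n))^\top\int_{t_n}^{t_{n+1}}(R_kf)(t)\,dt.$$

The selection rule is to take any $f_n\in\mathcal C_n$ with

$$\mathcal J_n(f_n)\le\inf_{f\in\mathcal C_n}\mathcal J_n(f)+h.\tag{9}$$

Such a history exists because $\mathcal J_n$ is bounded on $\mathcal C_n$.

The bands of the true input have small long-term averages. The next lemma shows that (9) transfers this property to the signals $a_k$, although they are assembled from different histories.

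**Lemma 3.** In every scenario, for all $k<L$ and $t\ge0$,

$$\|\sigma_k(t)\|\le24\alpha\sqrt{\frac{L+\ln M}S}.$$

*Proof.* By (6), $\|a_k\|\le\alpha$, $\|\sigma_k\|\le\alpha$ and $\|\dot\sigma_k\|\le2\alpha/\theta_k$. Also $\|R_kd\|\le\alpha$ and $R_kd=T_k\dot p_k$, where $p_k=(R_k/(T_ks))d$ satisfies $\|p_k\|\le\alpha$.

Write $z_j=\lambda\|F_j\sigma\|_2^2$ and $\Psi(\sigma)=\sum_j(1+2z_j)e^{z_j}\ge\Phi(\sigma)$. For $\|\sigma\|\le\alpha$, differentiation gives

$$\begin{aligned}|\nabla\Phi^\top v|&\le2\lambda\alpha\,\Phi\,\|v\|,\\ |v^\top\nabla^2\Phi\,v'|&\le2\lambda\,\Psi\,\|v\|\,\|v'\|,\\ \nabla\Phi^\top\sigma&=\textstyle\sum_j2z_je^{z_j}\ge\tfrac12\Psi-M.\end{aligned}\tag{10}$$

Let $\Phi_k(t)$ and $\Psi_k(t)$ denote the values at $\sigma_k(t)$. Within a sampling interval, each $z_j$ changes by at most $4\lambda\alpha^2h/\theta_k\le1/20$. Thus $\Phi_k$ and $\Psi_k$ change there by a factor of at most two.

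Consider the Lyapunov function

$$W=\sum_{k<L}\big(\theta_k\Phi_k-T_k\nabla\Phi_k^\top p_k\big).$$

By (10), $|T_k\nabla\Phi_k^\top p_k|\le\theta_k\Phi_k/40$, so

$$\tfrac12\sum_{k<L}\theta_k\Phi_k\le W\le2\sum_{k<L}\theta_k\Phi_k.\tag{11}$$

Almost everywhere,

$$\dot W=\sum_{k<L}\Big[\nabla\Phi_k^\top(a_k-R_kd)-\nabla\Phi_k^\top\sigma_k-T_k\dot\sigma_k^\top\nabla^2\Phi_k\,p_k\Big].$$

The second term in the bracket is at most $M-\Psi_k/2$. The third is at most $4\lambda\alpha^2\Psi_k/S=\Psi_k/20$. In the first, replacing $\nabla\Phi_k(t)$ by $\nabla\Phi_k(t_n)$ causes an error of at most

$$h\cdot2\lambda\cdot2\Psi_k(t)\cdot\frac{2\alpha}{\theta_k}\cdot2\alpha\le\frac{\Psi_k(t)}5.$$

After this replacement, the first terms sum and integrate to $\mathcal J_n(f_n)-\mathcal J_n(d)$. This is at most $h$ by (9), because $d\in\mathcal C_n$. Consequently,

$$\begin{aligned}W(t_{n+1})-W(t_n)&\le h+LMh-\frac14\int_{t_n}^{t_{n+1}}\sum_{k<L}\Psi_k\,dt\\ &\le2LMh-\frac h{16\theta_L}W(t_n),\end{aligned}$$

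where the last step uses $\Psi_k(t)\ge\Phi_k(t_n)/2$ and (11).

Since $W(0)\le M\theta_L$, induction gives $W(t_n)\le32LM\theta_L$. Hence $\theta_k\Phi_k(t)\le128LM\theta_L$ for all $t$, and

$$\lambda\|\sigma_k(t)\|^2\le\ln(128LM2^L)\le7(L+\ln M).$$

Substituting the value of $\lambda$ proves the claim. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $0<\eta\le1$, and choose

$$S=\left(\frac{2^{r+6}\alpha L}\eta\right)^2(L+\ln M).$$

Then (8)–(9) is an $(\eta,K)$-observer with

$$K\lesssim L^{2r+1}\left(\frac{L+\ln M}{\eta^2}\right)^r.\tag{12}$$

*Proof.* *Amplitude.* Write

$$\hat d=\sum_{k\le L}a_k-\sum_{k<L}(1-H_k)a_k.$$

On $[t_n,t_{n+1})$, all terms of the first sum come from the same admissible history $f_n$. Since $\sum_{k\le L}R_k=1+\sum_{k<L}(R_k-\Delta_k)$, that sum has norm at most $1+\alpha L/S$. For the second sum,

$$(1-H_k)a_k=\sum_{j=0}^{r-1}\left(\frac{\theta_ks}{1+\theta_ks}\right)^j\sigma_k,$$

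and the filter on the right has peak gain at most $2^r$. Lemma 3 therefore yields

$$\|\hat d(t)\|\le1+\frac{\alpha L}S+24\cdot2^r\alpha L\sqrt{\frac{L+\ln M}S}\le1+\eta.$$

*Accuracy.* By (5),

$$c^\top g(\hat d-d)=\sum_{k\le L}(gH_k)\,c^\top e_k,\qquad e_k=a_k-R_kd.\tag{13}$$

Let $k\ge1$ and $t\in[t_n,t_{n+1})$. Then $c^\top e_k(t)$ is the response of $R_k/g$, at time $t$, to the signal $c^\top g(f_n-d)$. The inputs $f_n$ and $d$ explain the same packets, so this signal has modulus at most $2\mathcal E_{t'}(g,c)$ at every $t'\le t$. Since $\mathcal E_{t'}$ is bounded and the filter is stable, (7) gives

$$\limsup_{t\to\infty}\ \sup_{(d,\omega)}|c^\top e_k(t)|\lesssim\frac{\mathcal E(g,c)}{g(1/T_k)}.$$

The same bound holds for $k=0$, by $\|e_0\|\le2\alpha$ and Lemma 1.

By (7) again, each term of (13) with $k<L$ is ultimately bounded by a constant times

$$\frac{g(1/\theta_k)}{g(1/T_k)}\,\mathcal E(g,c)\le S^r\mathcal E(g,c).$$

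For $k=L$, use $\|g\|_{\rm p}=1$ and $g(1/T_L)\ge2^{-r}$. Summing gives (4) with $K\lesssim LS^r$. ∎

**Remark 1.** Theorem 1 applies separately at every node, for any graph and any given protocol. For a linear plant with known delays and convex uncertainty sets, (9) is a convex program over input histories. Its size grows with time.

**Remark 2.** Suppose that $A$ in (1) is diagonalizable with eigenvalues in $(-\infty,-1/T]$, and that $x(0)$ lies in a bounded set. Up to known and decaying terms, each modal coordinate is a first-order lag of some $c^\top d$. A copy of the plant driven by $u_i$ and $\hat d$ thus estimates every modal coordinate within the factor (12), with $r=1$, whatever the plant order.

## V. Limits of Performance

The following bounds concern the box $\|d\|_\infty\le1$, for which $M=m$. We first need a small family of sign vectors that approximates the 1-norm.

**Lemma 4.** Let $0<\eta\le1/5$ and let $\mu\ge1$ be an integer. Let $b$ be the largest power of two with $b\le1/(12\eta^2)$, and put $J=\mu b$. There is a list $\Sigma$ of $2^\mu b^4$ vectors in $\{\pm1\}^J$ such that

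$$\frac1{|\Sigma|}\sum_{\epsilon\in\Sigma}\epsilon\epsilon^\top=I,\qquad \max_{\epsilon\in\Sigma}\epsilon^\top v\ge2\eta\|v\|_1\quad\text{for all }v\in\mathbb R^J.$$

*Proof.* Evaluate a uniformly random polynomial of degree at most three at all points of the field with $b$ elements, and apply a nontrivial additive character. This gives four-wise independent uniform signs $\chi\in\{\pm1\}^b$ on a sample space of size $b^4$. Let $\Sigma$ list the vectors $(\pm\chi,\dots,\pm\chi)$ with $\mu$ independent block signs. The first identity follows.

For $X=\chi^\top v'$, one has $\mathbb EX^2=\|v'\|_2^2$ and $\mathbb EX^4\le3\|v'\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|v'\|_2/\sqrt3$, as in [18]. Splitting $v$ into blocks $v^{(1)},\dots,v^{(\mu)}$, we obtain

$$\max_\epsilon\epsilon^\top v\ge\sum_l\mathbb E|\chi^\top v^{(l)}|\ge\frac{\|v\|_1}{\sqrt{3b}}\ge2\eta\|v\|_1.\qquad\blacksquare$$

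**Theorem 2.** In each case below there is a stable linear time-invariant plant, with zero initial state and finitely many sampled linear sensors with bounded noise, on which every $(\eta,K)$-observer obeys the stated bound.

(a) Let $\eta\le1/5$, $m\ge\eta^{-20}$ and $T/h\ge Q^{r+3}$, where $Q=\eta^{-2}\ln m$. Then $K\gtrsim Q^r$.

(b) Let $\eta\le1$. Then $K\ge\frac1{12}\min\{m,\lfloor\log_5(T/h)\rfloor\}$.

(c) Let $m=3$ and $\eta<1/3$. If the observer is linear in the packets, then $K\ge(1-3\eta)T/(4h)$.

*Proof.* Write $g_1=1/(1+Ts)$.

**(a)** The input will keep a changing block of channels saturated, which prevents the observer from repairing its earlier mistakes.

*The plant.* Apply Lemma 4 with $\mu=\lfloor\frac14\log_2m\rfloor$. Then

$$Q/100\le J\le Q/33,\qquad (J+1)|\Sigma|\le4^\mu\eta^{-10}\le m.$$

Use input channels indexed by $(l,\epsilon)\in\{0,\dots,J\}\times\Sigma$ and ignore the remaining ones. For $1\le j\le J$, define

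$$(\mathbf a_j)_{l,\epsilon}=\begin{cases}1,&l=j,\\0,&l\ne j,\end{cases}\qquad (\mathbf b_j)_{l,\epsilon}=\begin{cases}0,&l=j,\\\epsilon_j,&l\ne j.\end{cases}$$

Both $\mathbf a_j+\mathbf b_j$ and $\mathbf a_j-\mathbf b_j$ lie in the box. Define linear maps by

$$(Zv)_j=\frac1{|\Sigma|}\sum_\epsilon\epsilon_jv_{0,\epsilon},\qquad \Pi v=v-\sum_j(Zv)_j\mathbf b_j.$$

Then $Z\mathbf a_j=0$, $Z\mathbf b_j=\mathbf e_j$, $\Pi\mathbf a_j=\mathbf a_j$ and $\Pi\mathbf b_j=0$. Put

$$g=g_1^r,\qquad \ell=h\left\lceil44rJ^{r+1}/\eta\right\rceil,\qquad \delta=\frac{(\ell/T)^r}{r!}.$$

The hypothesis on $T/h$ implies $J\ell\le T$. The plant has state $(g_1d,\dots,g_1^rd)$. Its sensors sample $\Pi g_1d$ exactly. They also sample $\varsigma^\top Zgd$, for every $\varsigma\in\{\pm1\}^J$, with noise at most $\delta$.

Each row $c^\top$ of $\Pi$ has 1-norm at most $1+J$. Each signal $\varsigma^\top Zgd$ has $r$-th derivative bounded by $J(2/T)^r$. Prediction from the last sample and polynomial extrapolation from the last $r$ samples give, respectively,

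$$\mathcal E(g_1,c)\le\frac{2Jh}T,\qquad \mathcal E(g,Z^\top\varsigma)\le2^r\delta+J(2h/T)^r\lesssim\delta.\tag{14}$$

*Reductions.* We may assume $K\le J^r$. Replacing the observer by $\frac12(\hat d[Y]-\hat d[-Y])$ preserves (3) and (4), so we may also assume that zero packets produce zero output. After some sampling instant, its errors for the finitely many functionals in (14) are at most $2K$ times the bounds there, in every scenario. Keep the input and noise zero until that instant, and call it time zero. In particular,

$$\|\Pi g_1(d-\hat d)\|_\infty\le4J^{r+1}h/T.\tag{15}$$

*The scenario.* The weight that $g$ gives to time $t$, when evaluated at time $J\ell$, is

$$\rho(t)=\pi(t)e^{-(J\ell-t)/T},\qquad \pi(t)=\frac{(J\ell-t)^{r-1}}{(r-1)!\,T^r}.$$

Let $I_j=[(j-1)\ell,j\ell)$, $\rho_j=\int_{I_j}\rho$ and $\Gamma=\sum_j\rho_j$. Then

$$\Gamma\ge\frac{\pi(0)J\ell}{er}=\frac{J^r\delta}e.\tag{16}$$

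On $I_j$, apply $d=\mathbf a_j+\varsigma_j\mathbf b_j$. The exact sensors do not see $\varsigma_j$. During $I_j$, its effect on each noisy sensor is at most $\delta$, and we let the noise cancel that effect. Hence

$$v_j=\int_{I_j}\rho\,Z\hat d\,dt$$

does not depend on $\varsigma_j$. Choose the signs successively so that $\varsigma_j(v_j)_j\le0$.

*The amplitude constraint.* Let $v_j'$ be $v_j$ with its $j$-th entry set to zero. On $I_j$,

$$\hat d_{j,\epsilon}=(\Pi\hat d)_{j,\epsilon}+\sum_{l\ne j}\epsilon_l(Z\hat d)_l\le1+\eta,\qquad (\Pi d)_{j,\epsilon}=1.$$

Multiplying by $\rho$ and integrating gives

$$\epsilon^\top v_j'\le\eta\rho_j+\int_{I_j}\rho\,\big(\Pi(d-\hat d)\big)_{j,\epsilon}\,dt.$$

Let $q$ be the $(j,\epsilon)$ entry of $\Pi g_1(d-\hat d)$. The integrand equals $T\pi\frac d{dt}\big[e^{-(J\ell-t)/T}q\big]$. Since $\pi$ is nonnegative and nonincreasing, integration by parts and (15) bound the integral by $8J^{r+1}h\pi(0)$. By (16) and the choice of $\ell$, this is at most $\eta\Gamma/(2J)$. Lemma 4 now gives

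$$\|v_j'\|_1\le\frac{\rho_j}2+\frac\Gamma{4J}.$$

For the chosen sign vector $\varsigma$, it follows that

$$\varsigma^\top Z(gd-g\hat d)(J\ell)=\sum_j\big(\rho_j-\varsigma_j(v_j)_j-\varsigma^\top v_j'\big)\ge\frac\Gamma4\ge\frac{J^r\delta}{4e}.$$

Comparison with (14) yields $K\gtrsim J^r\gtrsim Q^r$.

**(b)** We adapt the shrinking time scales of [11], [12]. By ignoring inputs, assume $1\le m\le\log_5(T/h)$; if $T/h<5$ there is nothing to prove. Put $\ell_k=5^{m-k}h$. For each $\varsigma\in\{\pm1\}^m$, let $c_\varsigma=(\varsigma_kT/\ell_k)_{k=1}^m$, and sample $c_\varsigma^\top g_1d$ with noise at most one. Then

$$\mathcal E(g_1,c_\varsigma)\le1+\|c_\varsigma\|_1h/T\le3.$$

Starting at any sampling instant, run consecutive phases of lengths $\ell_1,\dots,\ell_m$, with zero input beforehand. In phase $k$, apply $d=\varsigma_k\mathbf e_k$ and cancel the effect of that phase by noise. If $t_f$ is the final time, the weight $\rho(t)=e^{-(t_f-t)/T}$ lies in $[3/4,1]$ throughout the phases.

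The integral of $\rho\hat d_k$ up to the end of phase $k$ does not depend on $\varsigma_k$. Give $\varsigma_k$ the opposite sign. The later phases last at most $\ell_k/4$ in total, and $|\hat d_k|\le2$. Therefore

$$\varsigma_kT\,(g_1d-g_1\hat d)_k(t_f)\ge\tfrac34\ell_k-\tfrac12\ell_k=\tfrac14\ell_k.$$

The error in direction $c_\varsigma$ is at least $m/4$. The starting time is arbitrary and there are finitely many directions, so $K\ge m/12$.

**(c)** Sample the pairwise differences of $g_1d$ exactly. For a constant input $v$, a linear observer has $(g_1\hat d)(t)=X_tv$ for a matrix $X_t$ with $X_t\mathbf 1=0$. Put $v_j=2\mathbf e_j-\mathbf 1$ and $c_j=\mathbf e_j-\mathbf 1/3$. Since $\sum_jv_j=-\mathbf 1$, (3) gives

$$\sum_jc_j^\top X_tv_j=\sum_j\mathbf e_j^\top X_tv_j\le3(1+\eta).$$

On the other hand, $\sum_jc_j^\top v_j=4$ and $\mathcal E(g_1,c_j)\le4h/(3T)$. Letting $t\to\infty$ in (4) gives $1-3\eta\le4Kh/T$. ∎

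**Remark 3.** In case (a), take $T/h=Q^{r+3}$. Theorems 1 and 2 place the best factor valid for all plants between constant multiples of $Q^r$ and $Q^r(\ln Q)^{2r+1}$. Thus the exponents of $\ln M$ and $1/\eta$ in (12) are both optimal among bounds polynomial in $L$.

## VI. Case Study

Consider vehicles with the longitudinal model of [1] in each coordinate. Let $\xi\in\mathbb R^m$ collect their position errors relative to the leader, whose command is absorbed in the unknown input. Then

$$\xi=P(u+d),\qquad P(s)=\frac1{s^2(1+\tau s)}.\tag{17}$$

The vehicles start in formation, so the initial state is zero. They share one packet stream, consisting of arbitrary linear measurements of the state with known delays and additive noise from a known set. Subtracting the known response to $u$ gives packets that satisfy Assumption 2. Define

$$E(c)=\sup_t\mathcal E_t(P,c)$$

by (2). The next result shows that this estimation error determines what saturated feedback can achieve, up to the factor in (12).

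**Corollary 1.** Let Assumption 1 hold, let $0<\eta\le1$, and suppose that $E(c)\le\bar E\|c\|_*$ for all $c$. Compute $L$ from

$$T=\max\big\{2h,\ \tau,\ (\beta\bar E/\eta)^{1/2}\big\},$$

where $\beta$ is a sufficiently large absolute constant. There is a controller with $\|u(t)\|\le1+\eta$ such that, in every scenario,

$$|c^\top\xi(t)|\lesssim L^7\left(\frac{L+\ln M}{\eta^2}\right)^3E(c)\qquad\text{for all }c\text{ and }t.$$

No controller using the same sensors, even with unlimited actuators, guarantees a bound smaller than $E(c)$.

*Proof.* Two scenarios with the same packets produce the same control. Their values of $c^\top\xi(t)$ therefore differ by $c^\top(Pd-Pd')(t)$, which proves the last statement.

Use $u=-\hat d$, with $r=3$ and margin $\eta/2$. Replace only the last pair of filters by

$$H_L=\left(\frac{T_Ls}{1+T_Ls}\right)^2,\qquad R_L=\frac{\phi_L}{H_L}.$$

Identity (5), rule (9) and Lemma 3 are unaffected. Since $\tau\le T_L$,

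$$\|PH_L\|_{\rm p}=T_L^2,\qquad \|R_L/P\|_{\rm p}\lesssim T_L^{-2},\qquad \|\phi_L/P\|_{\rm p}\lesssim T_L^{-2}.\tag{18}$$

The last term of (8) is now $\phi_Ld+H_Le_L$, in place of $\phi_Lf_n$. We have $\|P(f_n-d)\|\le2\bar E$ on $[0,t_{n+1})$. By (18), the two terms differ by at most a constant times $\bar E/T_L^2$. For large $\beta$ this is at most $\eta/2$, which proves the amplitude bound.

For $k<L$, the bounds (7) hold with $g=P$. Each integrator contributes the factor $\|\theta_k/(1+\theta_ks)\|_{\rm p}=\theta_k$ to the first bound and $\|s/(1+T_ks)\|_{\rm p}=2/T_k$ to the second. Lemma 1 also holds for $P$, by writing $1/s$ as the limit of $\tau'/(1+\tau's)$ in its step-response inequality.

The accuracy proof of Theorem 1 now applies with suprema over time in place of upper limits. The term $k=L$ is bounded by a constant times $E(c)$, using (18). ∎

For an explicit bound, suppose the sensors sample $C\xi$ without delay and with noise at most $\delta$ per entry, where

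$$\|Cv\|_\infty\le\|v\|\le\kappa\|Cv\|_\infty.$$

For each row $c^\top$ of $C$, the signal $c^\top Pd$ has second derivative at most one in modulus. Linear extrapolation from two samples gives $E(c)\le3\delta+h^2$, so one may take $\bar E=\kappa(3\delta+h^2)$. For fixed $\tau,h,\delta,\eta$, Corollary 1 yields

$$\sup_t\|C\xi(t)\|_\infty=O\big(\log^{10}(2M\kappa)\big).$$

For a platoon of $N$ followers with gap sensors and a box constraint, $M=N$ and $\kappa=2N$. The bound applies equally to planar formations with friction circles and linearized range or bearing sensors, provided $C$ is injective. It is polylogarithmic in the number of vehicles whenever $\kappa$ is polynomial in that number.

The shared packet stream matters here. For homogeneous controllers whose information advances only a bounded number of vehicles per sample, Farnam and Sarlette [19] show that spacing errors of double integrators grow at least linearly in $N$.

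## VII. Conclusions

For periodically delivered data and centered ellipsoidal input constraints, one causal signal can respect the input bound up to a margin and be near-minimax after every filter in $\mathcal F$. The plant and the network affect the minimax errors, but they do not affect the factor lost. For large boxes and small margins, the worst-case factor is $(\ln M/\eta^2)^r$, up to powers of $\log(T/h)$, once $T/h$ is large enough. The exact power of $\log(T/h)$ remains open, as does a realization with bounded memory and computation.

## References

[1] R. Zhao, G. Yang, T. Parisini, and B. Chen, "Distributed unknown input observer design with relaxed conditions: Theory and application to vehicle platooning," arXiv:2509.08783, 2025.

[2] G. Yang, A. Barboni, H. Rezaee, and T. Parisini, "State estimation using a network of distributed observers with unknown inputs," *Automatica*, vol. 146, 2022.

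[3] G. Cao and J. Wang, "Distributed unknown input observer," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[4] R. Zhao, G. Yang, T. Parisini, and B. Chen, "Distributed unknown input observer design: A geometric approach," arXiv:2603.18335, 2026.

[5] R. Zhao, G. Yang, N. Bastianello, and B. Chen, "Distributed state estimation for discrete-time systems with unknown inputs: An optimization approach," arXiv:2604.11588, 2026.

[6] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[7] C. Edwards, S. K. Spurgeon, and R. J. Patton, "Sliding mode observers for fault detection and isolation," *Automatica*, vol. 36, 2000.

[8] Yu. S. Osipov and A. V. Kryazhimskii, *Inverse Problems for Ordinary Differential Equations: Dynamical Solutions*. Gordon and Breach, 1995.

[9] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

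[10] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, and H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," arXiv:2502.09529, 2025.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, 2006.

[12] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[13] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[14] M. Frazier, B. Jawerth, and G. Weiss, *Littlewood–Paley Theory and the Study of Function Spaces*. American Mathematical Society, 1991.

[15] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Annals of Mathematics*, vol. 158, 2003.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Mathematics*, vol. 6, 1956.

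[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] B. Berger, "The fourth moment method," *SIAM J. Computing*, vol. 26, 1997.

[19] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.
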